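# Minimax Bayesian data fusion with an unknown shared prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data fusion combines the inferences of several agents into one. When Bayesian agents start from the same prior, multiplying their posteriors counts that prior repeatedly, and a fusion node that does not know it cannot divide it out. We determine how much of the resulting error is unavoidable, measuring error by the expected Kullback–Leibler divergence from the centralized posterior. For $M$ agents and linear Gaussian models in dimension $d$, the minimax loss is exactly $d\log\frac{M+1}{2\sqrt M}$. It is attained by the product of the local posteriors raised to the power $2/(M+1)$. For arbitrary log-concave priors and likelihoods it is $\frac d2\log M+O(d)$. A new rule achieves this, whereas every power of the product loses asymptotically at least twice as much. On finite parameter spaces we find the minimax loss for each individual prior, up to a logarithmic correction, and give one rule that attains it for all priors at once. For finely discretized priors, the uncorrected product is asymptotically minimax.

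## I. Introduction and related works

In distributed data fusion, agents observe a common quantity and exchange their inferences while keeping their data local. Sensor networks, target tracking and federated learning all work in this way [2]. A central difficulty is the *multiple counting* of information that the agents have in common, of which a shared prior is the basic case.

A fusion node that knows the prior can remove the extra copies, as in the Bayesian committee machine [3]. Wu, Imbiriba, Elvira and Closas [1] compared this exact rule with the plain product of local posteriors. They showed that the divergence between the two increases with the number of agents and vanishes as the prior flattens. They also observed that the fusion node often lacks the prior. The usual substitutes are arithmetic and geometric averaging [4] and conservative methods such as covariance intersection [5] and inverse covariance intersection [6]. These are justified by axioms or by covariance bounds, which do not tell us how close a rule can come to the centralized posterior.

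Arieli, Babichenko and Smorodinsky [7] posed that question as a minimax problem, for a binary parameter and squared loss. With two conditionally independent agents they proved a lower bound of about $0.0225$, which Guo et al. [8] nearly matched numerically. Chen, Peng and Tang [9] recently treated scalar forecasts driven by latent states. It is also shown in [7] that, as the number of agents grows, no rule improves on a constant forecast; see [10] for logarithmic loss. Neyman and Roughgarden [11] analyzed averaging of posterior means under a different assumption on the signals. All these results concern scalar reports. To our knowledge, the minimax loss for fusing full posteriors was not known for a continuous parameter or a large finite one.

In this paper we determine it for Gaussian models, for log-concave models, and for arbitrary likelihoods on finite spaces. The upper bounds need only conditional independence. The minimax lower bounds hold for every fusion rule, even with identically distributed agents.

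Several ideas are borrowed. Mixing over models that produce the same reports is the lower-bound method of [7], and the difficulty of identifying a shared Gaussian mean is well known in forecasting [12]. Competing with a rule that knows a distribution up to relabeling follows [13], and capping probabilities is used in online learning [14]. Our log-concave rule uses random linear tilts, in the spirit of [15]. Its analysis balances the volume of a body against that of its polar, as in polytope approximation [16].

Section II states the problem and Section III solves the Gaussian case. Section IV treats log-concave and finite models. Section V gives examples and Section VI concludes. Proofs are in the appendices.

## II. Bayesian data fusion schemes

A *model* consists of a prior $\pi$ for $\theta\in\Theta$ and likelihoods for datasets $\mathcal D_1,\dots,\mathcal D_M$, $M\ge2$, which are independent given $\theta$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences.

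| Notation | Definition |
|---|---|
| $p_m$ | Local posterior of $\theta$ given $\mathcal D_m$ |
| $p$ | Centralized posterior given all the data |
| $f$ | Unnormalized product $\prod_m p_m$ |
| $q$ | Output of the fusion node |

**CIL fusion rule.** In the terminology of [1], the rule for conditionally independent likelihoods (CIL) is the identity

$$f\ \propto\ p\,\pi^{M-1}.\tag{1}$$

It recovers $p$ exactly but requires $\pi$.

**Tempered products.** For $\gamma>0$, the tempered product is $q\propto f^\gamma$. The choice $\gamma=1$ is the product of experts, called the conditionally independent posterior (CIP) rule in [1]. The choice $\gamma=1/M$ is the geometric average (GA).

**General fusion rules.** A fusion rule is any measurable map $(p_1,\dots,p_M)\mapsto q$. Its loss in a model is

$$\mathbb E\,\mathrm{KL}(p\,\|\,q)=\mathbb E\log\frac{p(\theta)}{q(\theta)},$$

where $\theta$ and the data are drawn from that model. For a class $\mathcal C$ of models, the *minimax loss* $R(\mathcal C)$ is the infimum over rules of the supremum of the loss over $\mathcal C$. The rule may depend on the class but not on the model.

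## III. Fusion of Gaussian estimators

Let $\theta\sim\mathcal N(\theta_0,A^{-1})$ in $\mathbb R^d$, and let each agent observe a linear function of $\theta$ in independent Gaussian noise. Then $p_m=\mathcal N(\mu_m,P_m^{-1})$ with $P_m\succeq A$. Put $\bar P=\frac1M\sum_mP_m$.

For $a\in(0,1]$, let $\mathcal G_a$ be the class of such models with $A\preceq a\bar P$. Thus $a$ bounds the fraction of the local precision that comes from the prior, and $\mathcal G_1$ contains all linear Gaussian models.

**Theorem 1.** *Let $b=\min\{a,\frac12\}$. Then*

$$R(\mathcal G_a)=\frac d2\log\Big(1+b(1-b)\frac{(M-1)^2}{M}\Big),$$

*and the tempered product with $\gamma=1/(1+(M-1)b)$ attains this value. In particular,*

$$R(\mathcal G_1)=d\log\frac{M+1}{2\sqrt M},\qquad\text{attained by}\qquad q\propto\prod_{m=1}^M p_m^{\,2/(M+1)}.$$

*Proof.* See Appendix A. ∎

The optimal rule keeps the CIP mean and multiplies the CIP covariance by $(M+1)/2$. The two trends found in [1] are therefore properties of the problem itself: the best achievable loss increases with $M$ and vanishes as $a\to0$.

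## IV. Minimax analysis beyond the Gaussian case

### A. Log-concave models

Let $\mathcal L$ be the class of models on $\mathbb R^d$ whose prior density and likelihoods are log-concave in $\theta$. It includes logistic and probit regression, Laplace priors and hard convex constraints. No smoothness or conditioning assumption is made.

All log-concave functions are taken upper semicontinuous. For such a function $g$ with $0<\int g<\infty$, define

$$V_g=\log\frac{\max g}{g},\qquad K_g=\{V_g\le d\}.$$

We write $|K|$ for volume and $h_K(s)=\sup_{x\in K}s\cdot x$ for the support function.

**Tilted fusion rule.** Let $q_0\propto f^{1/M}$ be the GA density and $K=K_{q_0}$. With $V_m=V_{p_m}$ and $\mu_m$ the mean of $p_m$, set

$$S_m=\{z:V_m(\mu_m+z)+V_m(\mu_m-z)-2V_m(\mu_m)\le d\},\qquad T_m=S_m\cap\tfrac12(K-K).$$

Let $\nu_m$ be the density proportional to $e^{-h_{T_m}}$. For $w\in\mathbb R^d$, let $f_w$ be the density proportional to $f(x)e^{w\cdot x}$, or $q_0$ if that function is not integrable. The rule outputs

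$$q=\frac12q_0+\frac1{2M}\sum_{m=1}^Mq_m,\qquad q_m(x)=\int f_{(M-1)t}(x)\,\nu_m(t)\,dt.\tag{2}$$

**Theorem 2.** *For all $d\ge1$ and $M\ge2$,*

$$\frac d2\log M-d\log2\ \le\ R(\mathcal L)\ \le\ \frac d2\log M+Cd,$$

*and rule (2) achieves the upper bound. Every tempered product has worst-case loss on $\mathcal L$ at least $d\,[\log M-\log(4\log M+2)-1]$.*

*Proof.* See Appendix B. ∎

Gaussian models are thus the hardest log-concave models, up to a constant per dimension. The idea behind (2) is that the node can guess either the position of $\theta$ or the slope of $\log\pi$ at $\theta$. The slope is enough to cancel the extra priors near $\theta$. Guessing the position is cheap when $p$ is wide, and guessing the slope is cheap when $p$ is narrow. The two costs sum to at most $d\log M+O(d)$.

### B. Arbitrary likelihoods on a finite space

Let $\pi$ be a positive prior on a finite set $\Theta$. Let $\mathcal F(\pi)$ be the class of models with arbitrary likelihoods whose prior is a relabeling of $\pi$. A rule designed for this class knows all the prior probabilities, but not the states to which they belong. Define

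$$\psi(x)=\log\Big(1+\sum_{y\in\Theta}\min\Big\{1,\frac{\pi(y)^M}{\pi(x)^{M-1}}\Big\}\Big),\qquad \Psi=\sum_x\pi(x)\psi(x).$$

**Capped fusion rule.** For an integer $\ell\ge1$, let $q^{(\ell)}=\min\{c_\ell f,\,e^{-\ell}\}$, with $c_\ell$ chosen to give total mass one. If the support of $f$ has fewer than $e^\ell$ points, let $q^{(\ell)}$ be uniform on it instead. The rule outputs

$$q=\sum_{\ell\ge1}\frac{q^{(\ell)}}{\ell(\ell+1)}.\tag{3}$$

**Theorem 3.** *For every finite $\Theta$, every $\pi$ and every $M\ge2$,*

$$\Psi-2\log(\Psi+2)-6\ \le\ R(\mathcal F(\pi))\ \le\ \Psi+4\log(\Psi+2)+5.$$

*Rule (3), which does not depend on $\pi$, achieves the upper bound.*

*Proof.* See Appendix C. ∎

Hence $R(\mathcal F(\pi))/\Psi\to1$ whenever $\Psi\to\infty$, however $M$ and $\pi$ vary. The next result identifies regimes in which the classical rules are optimal. With $H$ the Shannon entropy, put

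$$\Gamma_\gamma(\pi)=(M-1)\gamma H(\pi)+\log\sum_x\pi(x)^{M\gamma}.$$

**Theorem 4.**

*(a) Let $\mathcal F_k$ be the class of all models on $k\ge3$ states. Then*

$$\big(1-\tfrac1M\big)\log k-3\log\log k-C\ \le\ R(\mathcal F_k)\ \le\ \big(1-\tfrac1M\big)\log k,$$

*and GA achieves the upper bound.*

*(b) Let $\pi^{[n]}$ be obtained by splitting each state of $\pi$ into $n$ equally likely copies. Then CIP has loss at most $\Gamma_1(\pi)$ on $\mathcal F(\pi^{[n]})$ for every $n$, and $R(\mathcal F(\pi^{[n]}))\to\Gamma_1(\pi)$ as $n\to\infty$.*

*(c) For product priors, $\frac1nR(\mathcal F(\pi^{\otimes n}))\to\min_{1/M\le\gamma\le1}\Gamma_\gamma(\pi)$. The tempered product with a minimizing exponent achieves this limit.*

*Proof.* See Appendix D. ∎

By (b), the worst-case error of multiple counting cannot be reduced at all in the limit of fine, unstructured parameter spaces. Unless $\pi$ is uniform, $\Gamma_1(\pi)$ grows linearly in $M$, in contrast with the logarithmic growth in Theorem 2.

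## V. Examples

On $\mathcal G_1$, formula (4) of Appendix A gives the worst-case loss $\frac d2(M-1-\log M)$ for CIP and $\frac d2(\log M-1+\frac1M)$ for GA. The table evaluates these expressions and Theorem 1 in nats per dimension.

| $M$ | CIP | GA | Minimax |
|---|---|---|---|
| 2 | 0.153 | 0.097 | 0.059 |
| 6 | 1.604 | 0.479 | 0.357 |
| 26 | 10.871 | 1.148 | 0.974 |

The results also cover shared data. Suppose that every agent has additionally seen the same dataset, independent of the others given $\theta$. Conditioning on it merely changes the prior. The bounds for $\mathcal G_1$ and $\mathcal L$ therefore still hold if its likelihood is linear Gaussian or log-concave, respectively.

## VI. Conclusions

The cost of not knowing a shared prior depends on the structure of the model, and so does the best response. Tempering is exactly optimal for Gaussian models. Log-concave models cost the same up to $O(d)$, but tempering no longer suffices. On finite spaces, capping the product is nearly optimal for every prior. We have not determined the best constant $C$ in Theorem 2, and we make no claim that rule (2) can be computed efficiently in high dimension.

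## Appendix A. Proof of Theorem 1

In a linear Gaussian model,

$$P_m(\theta-\mu_m)=z_0+z_m,$$

where $z_0=A(\theta-\theta_0)\sim\mathcal N(0,A)$ and the noise terms $z_m\sim\mathcal N(0,P_m-A)$ are all independent. Write $\bar z=\frac1M\sum_{m\ge1}z_m$.

*Upper bound.* Choose coordinates in which $\bar P=I$. The tempered product has precision $\gamma MI$, and $\theta$ minus its mean equals $z_0+\bar z$. This error has covariance $A+(I-A)/M$. The centralized precision is $MI-(M-1)A$. The loss is therefore $\frac12\sum_j\varphi(\alpha_j)$, where the $\alpha_j\in(0,a]$ are the eigenvalues of $A$ and

$$\varphi(\alpha)=\gamma\big(1+(M-1)\alpha\big)-1-\log\gamma+\log\Big(1-\frac{M-1}M\alpha\Big).\tag{4}$$

The function $\varphi$ is concave. For $\gamma=1/(1+(M-1)b)$,

$$\varphi'(b)=\frac{M-1}{1+(M-1)b}-\frac{M-1}{M-(M-1)b}\ge0,$$

with equality when $b=\frac12$. So the maximum of $\varphi$ on $(0,a]$ is $\varphi(b)=\log\big(1+b(1-b)(M-1)^2/M\big)$.

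*Lower bound.* Take $A=bI$ and $P_m=I$, and draw $\theta_0\sim\mathcal N(0,\sigma^2I)$. The average of $-\log q(\theta)$ under any rule is at least the differential entropy of $\theta$ given $\mu_1,\dots,\mu_M$.

Let $\bar\mu$ be the average of the $\mu_m$. The differences $\mu_m-\bar\mu=\bar z-z_m$ are independent of $(\theta,\bar\mu)$, so only $\bar\mu$ is informative. The error $\theta-\bar\mu=z_0+\bar z$ has covariance $\frac{1+(M-1)b}MI$. Its cross-covariance with $\bar\mu$ does not depend on $\sigma$, while the variance of $\bar\mu$ diverges as $\sigma\to\infty$. Hence

$$\mathrm{Cov}(\theta\mid\bar\mu)\to\frac{1+(M-1)b}MI.$$

Subtracting the entropy of $p$, whose precision is $(M-(M-1)b)I$, gives $R(\mathcal G_a)\ge\frac d2\varphi(b)$. ∎

## Appendix B. Proof of Theorem 2

The lower bound on $R(\mathcal L)$ follows from Theorem 1, since $\mathcal G_1\subset\mathcal L$.

### 1) Preliminaries

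For an origin-symmetric convex body $T$ with polar $T^\circ=\{h_T\le1\}$, the Blaschke–Santaló and Bourgain–Milman inequalities [17], [18] state that

$$c^d\le d^d\,|T|\,|T^\circ|\le C^d.\tag{5}$$

The Rogers–Shephard inequality [18] gives $|L-L|\le4^d|L|$ for every convex body $L$.

We also need three standard facts about a log-concave density $g$. Let $X\sim g$ and $V=V_g$, and let $x_g$ be a mode. Then

$$\mathbb E\,\nabla V(X)\cdot(X-y)\le d\ \text{ if }V(y)<\infty,\qquad V(\mathbb EX)\le\mathbb EV(X)\le d,\tag{6}$$

$$\{V\le td\}\subset x_g+t(K_g-x_g)\quad(t\ge1),\tag{7}$$

$$e^{-d}|K_g|\le\int e^{-V}\le\int e^{-V/2}\le3^d|K_g|.\tag{8}$$

To prove (6), put $X_t=y+t(X-y)$ for $0<t<1$. A change of variables gives $\mathbb Ee^{V(X)-V(X_t)}\le t^{-d}$, so $\mathbb E[V(X)-V(X_t)]\le d\log(1/t)$. Divide by $1-t$ and let $t\uparrow1$, using monotone convergence. The second claim in (6) follows from convexity and the choice $y=x_g$.

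Inclusion (7) is immediate from convexity. It yields the last bound in (8), because

$$\int e^{-V/2}=\int_0^\infty e^{-r}|\{V\le2r\}|\,dr\le\big(1+2^dd!/d^d\big)|K_g|.$$

From now on, write $V_0=V_\pi$, $W=V_p$ and $s=\nabla V_0(\theta)$. All gradients at $\theta$ exist almost surely. Since $\theta$ has law $\pi$, and conditional laws $p_m$ and $p$, (6) gives

$$\mathbb EV_0(\theta)\le d,\qquad\mathbb EV_m(\theta)\le d,\qquad\mathbb EW(\theta)\le d.$$

Put $\bar V=\frac1M\sum_{m\ge1}V_m$. Then $V_{q_0}=\bar V-\min\bar V$, and so

$$\bar V(y)\le\bar V(\theta)+d\qquad(y\in K).\tag{9}$$

The symbol $\Xi$ denotes a nonnegative random variable with $\mathbb E\,\Xi\le Cd$, which may change between occurrences.

### 2) A local posterior controls the slope of the prior

We claim that

$$\mathbb E\,h_{S_m}(s)\le3d.\tag{10}$$

The function $V_m-V_0$ is convex on $\{V_m<\infty\}$, because the likelihood is log-concave. Second differences of $V_0$ are therefore at most those of $V_m$. Since $V_0\ge0$, each $z\in S_m$ satisfies $V_0(\mu_m+z)\le d+2V_0(\mu_m)$. Convexity of $V_0$ then gives

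$$s\cdot z\le d+2V_0(\mu_m)-V_0(\theta)+s\cdot(\theta-\mu_m).$$

Convexity of $V_m-V_0$ gives

$$s\cdot(\theta-\mu_m)\le\nabla V_m(\theta)\cdot(\theta-\mu_m)+(V_m-V_0)(\mu_m)-(V_m-V_0)(\theta).$$

Combining the two,

$$h_{S_m}(s)\le d+V_0(\mu_m)+\nabla V_m(\theta)\cdot(\theta-\mu_m)+V_m(\mu_m)-V_m(\theta).$$

Jensen's inequality gives $\mathbb EV_0(\mu_m)\le d$ and $\mathbb E[V_m(\mu_m)-V_m(\theta)]\le0$. Applying (6) conditionally on $\mathcal D_m$ proves (10).

### 3) The bodies $T_m$ are large

We first show that $|S_m|\ge c^d|K_{p_m}|$. The set $S_m$ equals $K_g$ for the even function $g(z)=p_m(\mu_m+z)p_m(\mu_m-z)$. By (8),

$$|S_m|\ge3^{-d}\,\frac{(p_m*p_m)(2\mu_m)}{p_m(\mu_m)^2},\qquad p_m(\mu_m)\le\frac{e^d}{|K_{p_m}|}.$$

Also by (8), $p_m$ gives $K_{p_m}$ mass at least $(3e)^{-d}$. Thus $p_m*p_m$ gives $2K_{p_m}$ mass at least $(3e)^{-2d}$, and its maximum is at least $c^d/|K_{p_m}|$. This convolution is log-concave with mean $2\mu_m$, so by (6) its value there is at least $e^{-d}$ times its maximum. The bound on $|S_m|$ follows.

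Next, let $a_m$ be the average of $V_m/d$ under the uniform law on $K$. By (9), $\mathbb E\frac1M\sum_ma_m\le2$. Markov's inequality shows that $L=K\cap\{V_m\le2a_md\}$ has volume at least $|K|/2$.

Put $t=3+2a_m$. Since $V_m(\mu_m)\le d$, both $L$ and $\mu_m+S_m$ lie in the convex set $\{V_m\le td\}$. By (7), $|L+S_m|\le(2t)^d|K_{p_m}|$. Now

$$\int|L\cap(z+S_m)|\,dz=|L|\,|S_m|,$$

and the integrand vanishes outside $L+S_m$. Hence some set $E=L\cap(z+S_m)$ has volume at least $(c/t)^d|K|$. As $\frac12(E-E)\subset T_m$, we get $|T_m|\ge2^{-d}|E|$. Using $\log t\le2+2a_m$ and averaging over $m$,

$$\frac1M\sum_m\log|T_m|\ge\log|K|-\Xi.\tag{11}$$

### 4) Many tilts cancel the extra priors

Let $Q=\frac d2(K_p-K_p)^\circ$. By (5) and the Rogers–Shephard inequality, $|Q|\ge c^d/|K_p|$. For $u\in Q$ and any $y$, (7) gives

$$|u\cdot(y-x_p)|\le\tfrac12\max\{d,W(y)\}.\tag{12}$$

Take $w=(M-1)s+u$. By (1),

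$$\int\frac{f(y)e^{w\cdot y}}{f(\theta)e^{w\cdot\theta}}\,dy=\int e^{W(\theta)-W(y)+u\cdot(y-\theta)}\,e^{-(M-1)[V_0(y)-V_0(\theta)-s\cdot(y-\theta)]}\,dy.$$

The bracket is nonnegative by convexity. By (12) and (8), the integral is thus at most $e^{d+3W(\theta)/2}\,3^d|K_p|$. In particular the tilt is integrable, and

$$f_w(\theta)\ge\frac{e^{-d-3W(\theta)/2}}{3^d|K_p|}.\tag{13}$$

We next bound the weight that $\nu_m$ gives to these tilts. By (1), $M\bar V$ and $W+(M-1)V_0$ differ by a constant. So (9) implies that $W\le MZ$ on $K$, where

$$Z=d+\frac{W(\theta)+(M-1)V_0(\theta)}M,\qquad\mathbb EZ\le2d.$$

Since $T_m\subset\frac12(K-K)$, (12) gives $h_{T_m}(u)\le MZ/2\le(M-1)Z$ for $u\in Q$. Moreover, $\int e^{-h_{T_m}}=d!\,|T_m^\circ|\le C^d/|T_m|$ by (5). Together with $T_m\subset S_m$, this gives

$$\nu_m\Big(s+\frac u{M-1}\Big)\ge C^{-d}\,|T_m|\,e^{-h_{S_m}(s)-Z}\qquad(u\in Q).\tag{14}$$

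### 5) The upper bound

Restrict the integral in (2) to $s+Q/(M-1)$, whose volume is at least $c^dM^{-d}/|K_p|$. From (10), (11), (13) and (14),

$$\frac1M\sum_{m=1}^M\log q_m(\theta)\ge\log|K|-2\log|K_p|-d\log M-\Xi.$$

From (8) and $V_{q_0}\le\bar V$ we also have $\log q_0(\theta)\ge-\log|K|-\Xi$. Concavity of the logarithm now gives

$$\log q(\theta)\ge-\log|K_p|-\frac d2\log M-\Xi.$$

Finally, $\log p(\theta)\le d-\log|K_p|$ by (8). Subtracting and taking expectations proves the upper bound.

### 6) Tempered products

Put $\lambda=M\gamma$ and take a standard Gaussian prior. If $\lambda>4\log M+2$, give no data to any agent. By (4), the loss is $\frac d2(\lambda-1-\log\lambda)\ge\frac d2(\frac\lambda2-1)>d\log M$.

Otherwise, let agent 1 observe $y=\theta+\sigma\xi$, where $\xi$ has independent standard Laplace coordinates, and let the other agents observe nothing. In the variable $z=(\theta-y)/\sigma$, as $\sigma\to0$, $p$ and $q$ converge in total variation to the densities proportional to $e^{-\|z\|_1}$ and $e^{-\gamma\|z\|_1}$. By lower semicontinuity of KL and Fatou's lemma, the worst-case loss is at least

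$$d(\gamma-1-\log\gamma)\ge d\,[\log M-\log(4\log M+2)-1].\qquad∎$$

## Appendix C. Proof of Theorem 3

Define

$$\tau(x)=\pi(x)^{M-1},\qquad N_0(t)=\sum_y\min\{1,\pi(y)^M/t\},\qquad J(x)=\lceil\psi(x)\rceil\ge1.$$

Then $\psi(x)=\log(1+N_0(\tau(x)))$. Write $J=J(\theta)$ and $\beta=\Psi+2$, so that $\Psi\le\mathbb EJ\le\beta-1$. The index $j$ ranges over the values taken by $J$.

### 1) Upper bound

Let $v=p\,\pi^{M-1}$, which is proportional to $f$, and let $N(t)=\sum_y\min\{1,v(y)/t\}$. The function $N$ is nonincreasing. Since $\mathbb Ev(y)=\pi(y)^M$, Jensen's inequality gives $\mathbb EN(t)\le N_0(t)$.

Put $\ell=\lceil\log(1+N(\tau(\theta)))\rceil\ge1$. We claim that

$$q^{(\ell)}(\theta)\ge e^{-\ell}p(\theta).\tag{15}$$

This is clear if the support of $f$ has fewer than $e^\ell$ points. Otherwise, $q^{(\ell)}=e^{-\ell}\min\{1,v/t\}$ for some $t$ with $N(t)=e^\ell>N(\tau(\theta))$. Then $t<\tau(\theta)$, so $v(\theta)/t\ge p(\theta)$, and (15) follows. By (3), (15) and Jensen's inequality, the loss is at most $\mathbb E\ell+2\log(\mathbb E\ell+1)$.

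To bound $\mathbb E\ell$, let $t_j=\min\{\tau(x):J(x)=j\}$. We have $1+N_0(t_j)\le e^j$, so the variable

$$X=\sum_j\frac{1+N(t_j)}{j(j+1)e^j}$$

has $\mathbb EX\le1$. Since $\tau(\theta)\ge t_J$,

$$\log\big(1+N(\tau(\theta))\big)\le J+2\log(J+1)+\log X.$$

Hence $\mathbb E\ell\le\beta+2\log\beta$, and $\mathbb E\ell+1\le3\beta$. The loss is at most $\beta+4\log\beta+2\log3\le\Psi+4\log\beta+5$.

### 2) A symmetry bound

Consider a model in which each $p_m$ is uniform on a set $A_m$, and let $I=\bigcap_mA_m$. By (1), $p\propto\pi^{1-M}$ on $I$ and $p=0$ elsewhere.

Relabel the states by a uniformly random permutation. The joint law of $(\theta,A_1,\dots,A_M)$ becomes permutation invariant. Exchanging two points of $I$ fixes every $A_m$, so $\theta$ is uniform on $I$ given the reports. Every rule therefore has $\mathbb E[-\log q(\theta)]\ge\mathbb E\log|I|$. Relabeling does not change $\mathbb E\log p(\theta)$, so

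$$R(\mathcal F(\pi))\ge\mathbb EY,\qquad Y=\log\big(|I|\,p(\theta)\big).\tag{16}$$

This inequality can be averaged over any family of such models.

Given the data, the states of $I$ with $p(x)\le e^{-t}/|I|$ have total posterior mass at most $e^{-t}$. Thus $\mathbb P(Y\le-t)\le e^{-t}$, and the negative part of $Y$ has expectation at most one.

### 3) Lower bound

Let $\alpha_j=\mathbb P(J=j)$ and $\varepsilon=1/\beta$, and define

$$u_j=\max\{\tau(x):J(x)=j\},\qquad\kappa_j=u_j^{-1/M},\qquad r_j(x)=\min\{1,\kappa_j\pi(x)\}.$$

Then $\sum_xr_j(x)^M=N_0(u_j)>e^{j-1}-1$.

Assign a class to each state, independently across states. With probability $1-\varepsilon$, the state $x$ is *ordinary* and has class $J(x)$. Otherwise it is a *decoy*, and its class is drawn from $(\alpha_j)$.

Each assignment defines a model. If $\theta$ has class $j$, every agent independently receives the following signal.

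- With probability $r_j(\theta)/(\kappa_j\pi(\theta))$, it observes a pair $(j,A)$. The set $A$ contains $\theta$, and contains each other state $x$ of class $j$ independently with probability $r_j(x)$.
- Otherwise it is told $\theta$.

Let $\mathbb Q_j$ be the law of a random set that contains each state $x$ of class $j$ independently with probability $r_j(x)$. The likelihood of $(j,A)$ at a state $x$ is

$$\frac{\mathbb Q_j(A)\,\mathbf 1\{x\in A\}}{\kappa_j\pi(x)}.$$

So each local posterior is uniform, either on $A$ or on $\{\theta\}$, and (16) applies.

Condition on $\theta$ and on its being ordinary, and put $j=J(\theta)$. Then $(\kappa_j\pi(\theta))^M\le\pi(\theta)\le1$, so every agent observes a set. Averaging also over the classes of the other states, the events $\{x\in I\}$, $x\ne\theta$, are independent, with

$$\varepsilon\alpha_j\,r_j(x)^M\le\mathbb P(x\in I)\le\pi(x)^M/u_j.$$

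The upper estimate gives

$$\mathbb E\frac1{p(\theta)}=1+\sum_{x\ne\theta}\mathbb P(x\in I)\frac{\tau(\theta)}{\tau(x)}\le1+\frac{\tau(\theta)}{u_j}\le2.$$

The lower estimate shows that $\eta=\mathbb E|I|-1$ satisfies

$$\eta+2\ge\varepsilon\alpha_j\big(N_0(u_j)+1\big)\ge\varepsilon\alpha_je^{j-1}.$$

By independence,

$$\mathbb E\frac1{|I|}=\int_0^1\mathbb E\,t^{|I|-1}\,dt\le\int_0^1e^{-\eta(1-t)}\,dt\le\frac3{\eta+2}.$$

By Jensen's inequality, the conditional mean of $Y$ is at least $j-1+\log(\varepsilon\alpha_j/6)$.

We now average over $\theta$. Comparison with the geometric law gives $H(J)\le1+\log\mathbb EJ\le1+\log\beta$. The event that $\theta$ is ordinary is independent of $\theta$ and has probability $1-\varepsilon$. Its complement contributes at least $-1$ to $\mathbb EY$. Therefore

$$\mathbb EY\ge(1-\varepsilon)\big(\Psi-2-\log6-2\log\beta\big)-1\ge\Psi-2\log\beta-6.\qquad∎$$

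## Appendix D. Proof of Theorem 4

For $0<\gamma\le1$ and $q\propto f^\gamma$, identity (1) gives

$$\mathrm{KL}(p\,\|\,q)=-(1-\gamma)H(p)-(M-1)\gamma\sum_xp(x)\log\pi(x)+\log\sum_xp(x)^\gamma\pi(x)^{(M-1)\gamma}.$$

For $\gamma=1$ this is the expression derived in [1]. The first term is nonpositive, the second is linear in $p$, and the third is concave in $p$. Since $\mathbb Ep=\pi$,

$$\mathbb E\,\mathrm{KL}(p\,\|\,q)\le\Gamma_\gamma(\pi).$$

All three upper bounds follow, because

$$\Gamma_{1/M}(\pi)=\big(1-\tfrac1M\big)H(\pi),\qquad\Gamma_1(\pi^{[n]})=\Gamma_1(\pi),\qquad\Gamma_\gamma(\pi^{\otimes n})=n\Gamma_\gamma(\pi).$$

*Lower bound in (a).* Let $\kappa=k^{1-1/M}$. Give mass $1/\kappa$ to each of $r=\lfloor\kappa/\log k\rfloor$ heavy states, and spread the remaining mass evenly over the other states. These light states have mass at most $1/k$ each and at least $1-1/\log k$ in total.

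If $x$ is light and $y$ is heavy, then $\pi(y)^M\ge\pi(x)^{M-1}$. So $\psi(x)\ge\log(1+r)\ge\log\kappa-\log\log k$ for light $x$. It follows that

$$\log\kappa-\log\log k-1\le\Psi\le\log(1+k),$$

and Theorem 3 gives the claim.

*Lower bound in (b).* Let each agent observe a set that contains $\theta$ and, for each $x$, contains every other copy of $x$ independently with probability $\pi(x)/\max\pi$. As in Appendix C, each local posterior is uniform on its set.

The fraction of copies of $x$ lying in $I$ converges in probability to $(\pi(x)/\max\pi)^M$. If $\theta$ is a copy of $x$, then

$$|I|\,p(\theta)\to\frac{\sum_y\pi(y)^M}{\pi(x)^{M-1}}$$

in probability. Also, $|Y|\le(M-1)\log(\max\pi/\min\pi)$. Bounded convergence gives $\mathbb EY\to\Gamma_1(\pi)$, and (16) applies.

*Lower bound in (c).* With probability tending to one, $\pi^{\otimes n}(\theta)=e^{-nH(\pi)+o(n)}$. There are $e^{nH(\rho)+o(n)}$ sequences with empirical distribution $\rho$. Keeping only those sequences in the sum that defines $\psi$, and using $\psi\ge0$, we get

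$$\liminf_{n\to\infty}\frac\Psi n\ge\max_\rho\min_{0\le\gamma\le1}\Big\{H(\rho)+\gamma\Big[(M-1)H(\pi)+M\sum_x\rho(x)\log\pi(x)\Big]\Big\}.$$

The expression is concave in $\rho$ and affine in $\gamma$, so the maximum and minimum can be exchanged. The maximum over $\rho$ equals $\Gamma_\gamma(\pi)$. This function is convex in $\gamma$, with derivative $-H(\pi)\le0$ at $\gamma=1/M$, so its minimum over $[0,1]$ is attained in $[1/M,1]$. Since $\Psi=O(n)$, the corrections in Theorem 3 are $O(\log n)$, and the claim follows. ∎
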